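\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}

\title[Mode locking in the linear search problem]{Oscillating densities and mode locking in the linear search problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Heinonen showed that the optimal turning points of the symmetric linear search problem obey $k\sim I(x_k)$, where $I=\int h/\log(xh)$, if the hazard $h$ is monotone and regular and $xh\to\infty$. We study the limits of this law when $h$ oscillates. For positive, continuous, nonincreasing densities with $xh\to\infty$, the possible limits of $I(x_k)/k$ form exactly the interval $[\log 2,\infty]$. Periodic modulation of a regular tail preserves the law, but the next order is governed by the rotation number of a circle map. For the density proportional to $e^{-|x|}(1+\epsilon\cos\omega x)$, with $0<\epsilon<1$ and $\omega>0$, this rotation number is a devil's staircase, and no expression in exponentials and logarithms gives $x_k$ to within $o(k)$. The steps of the staircase have full measure exactly when $\epsilon^2(1+\omega^2)\ge1$.
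\end{abstract}

\maketitle

\section{Introduction}
How much does the best way of searching a line depend on the fine structure of the prior? In the linear search problem (LSP) of Bellman and Beck \cite{bellman,beck64}, a searcher leaves the origin at unit speed and tries to reach a randomly placed target in the least expected time. When the law of the target is symmetric, an optimal searcher makes excursions to alternate sides, out to distances $x_1<x_2<\cdots$. We are concerned with the growth of these \emph{turning points}.

The earlier results closest to ours are the following.
\begin{itemize}
\item A.\ Beck and M.\ Beck \cite{beck84} found that $x_k\sim\sqrt{2k\log k}$ for the normal distribution.
\item Baryshnikov and Zharnitsky \cite{bz} viewed the optimality conditions as an area-preserving map. For a one-sided problem with an exponential prior, they showed that the optimal orbit follows a separatrix, and they noted a resemblance to Aubry--Mather theory \cite{aubry}.
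\item Heinonen \cite[Theorem 2]{heinonen} obtained a general law. If the hazard $h$ is eventually monotone, is regularly varying or in de Haan's class $\Gamma$, and satisfies $xh(x)\to\infty$, then
\begin{equation}\label{eq:law}
k\sim I(x_k),\qquad I(x):=\int^x\frac{h(u)}{\log(uh(u))}\,du .
\end{equation}
\end{itemize}
Heinonen leaves persistently oscillating densities open, and suggests that two-sided bounds on $h$ could be used to control them.

We show that this suggestion is correct at leading order, and find where it stops being correct. Eq.~\eqref{eq:law} remains true if $h$ stays within a factor $(xh_0)^{o(1)}$ of a continuous hazard $h_0$ of the above kind. Already for $h_0=1$, the exponent $o(1)$ cannot be replaced by any positive constant. If we assume only that the density is positive, continuous and nonincreasing and that $xh\to\infty$, what survives is the lower bound $I(x_k)\ge k\log2$ for large $k$, and the constant is optimal.

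Our main result is an obstruction at the next order, which appears for arbitrarily weak analytic oscillations. For the density proportional to $e^{-|x|}(1+\epsilon\cos\omega x)$, with $0<\epsilon<1$ and $\omega>0$, we prove that
\[
k=\int^{x_k}\frac{dx}{\rho(\log 2x)}+O(\sqrt k).
\]
Here $\rho$ is a \emph{devil's staircase}: it is continuous and nondecreasing, and takes every rational multiple of the period on an interval of positive length. The optimal steps lock onto the oscillation, and a single search passes through all the rational resonances again and again as $\log 2x_k$ grows. The set of unlocked parameters has positive measure, Hausdorff dimension in $[1/3,1)$, or dimension zero, according as $\epsilon^2(1+\omega^2)$ is less than, equal to, or greater than $1$. The transition is exactly where the tail ceases to be monotone. The same function $\rho$ governs the corresponding modulation of every continuous hazard in Heinonen's class.

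Sec.~\ref{sec:prelim} collects background on the LSP and on circle maps. The results are stated in Sec.~\ref{sec:results} and illustrated in Sec.~\ref{sec:examples}. Secs.~\ref{sec:p1}--\ref{sec:p5} contain the proofs, and Sec.~\ref{sec:disc} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem statement and known results}
The target $X$ is symmetric about $0$, and $p$ denotes the density of $|X|$. Except in Sec.~\ref{sec:compact}, \emph{we always assume that $p$ is positive and continuous on $[0,\infty)$ and has finite mean}. Put $G(x)=\int_x^\infty p$. For a nonnegative sequence $y_k\to\infty$ with $y_0=0$, let
\begin{equation}\label{eq:obj}
J[y]=\sum_{k\ge0}(y_k+y_{k+1})G(y_k).\tag{Obj}
\end{equation}
The following facts go back to \cite{beck64,beck65,beck84}; see also \cite[Proposition 1]{heinonen}.

\begin{proposition}
An optimal strategy exists. The turning points of any optimal strategy satisfy $0=x_0<x_1<\cdots\to\infty$, minimize $J$, and obey
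\begin{equation}\label{eq:rec}
(x_k+x_{k+1})p(x_k)=G(x_k)+G(x_{k-1}),\qquad k\ge1.\tag{Rec}
\end{equation}
\end{proposition}

The competitors $y$ need not be increasing. Indeed, the $k$th excursion has length $2y_k$ and is completed with probability at most $(G(y_k)+G(y_{k-1}))/2$. The expected search time is therefore at most $\mathbb E|X|+J[y]$, with equality for increasing $y$. Throughout, $\{x_k\}$ is an arbitrary optimal strategy; uniqueness is never needed.

\subsection{The hazard function}
Write $H=-\log G$. The \emph{hazard} is $h=H'=p/G$, and \eqref{eq:rec} is equivalent to
\begin{equation}\label{eq:rec2}
G(x_{k-1})=\bigl(x_k+x_{k+1}-1/h(x_k)\bigr)p(x_k).\tag{Rec$'$}
\end{equation}
An omitted lower limit of integration, as in Eq.~\eqref{eq:law}, stands for a fixed point beyond which the denominator exceeds $1$.

We measure oscillation against a positive continuous \emph{reference hazard} $h_0$. Let $H_0$ be an antiderivative of $h_0$, and set
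\[
\Omega(x)=\log(2xh_0(x)),\qquad \Omega_k=\Omega(x_k).
\]

\begin{definition}\label{def:adm}
The reference hazard is \emph{admissible} if $\Omega(x)\to\infty$ and, for some $\gamma\in(0,1)$, we have $h_0(y)\sim h_0(x)$ as $x\to\infty$, uniformly in the window
\[
|y-x|\le\ell(x):=e^{\gamma\Omega(x)}/h_0(x).
\]
\end{definition}

Since $\ell(x)/x=2e^{(\gamma-1)\Omega(x)}\to0$, we have $\Omega(y)=\Omega(x)+o(1)$ in the window. The integral of $h_0$ over the window tends to infinity, so $H_0\to\infty$.

All continuous hazards covered by \cite[Theorem 2]{heinonen} are admissible. For regular variation, this follows from $\ell=o(x)$ and the uniform convergence theorem. Suppose instead that $h_0$ is increasing and in class $\Gamma$, so that $h_0(x+ta(x))/h_0(x)\to e^t$ for some $a>0$. Then $a(x)=o(x)$ and $a(x+ta(x))\sim a(x)$, and both limits involving $t$ are locally uniform \cite[\S3.10]{bgt}. Define $y_{n+1}=y_n+a(y_n)$ with $y_0$ large. On $[y_n,y_{n+1}]$ we get $\log h_0\sim n$, $\log a=o(n)$ and $\log x=o(n)$. Hence $\ell=o(a)$, which gives admissibility.

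\subsection{Circle maps and Ax's theorem}
Fix $T>0$. A \emph{monotone lift} is a continuous nondecreasing map $f:\R\to\R$ with $f(s+T)=f(s)+T$. For $\lambda\in\R$, put $f_\lambda=f-\lambda$ and
\[
\rho(\lambda)=\lim_{n\to\infty}\frac{s-f_\lambda^n(s)}{n},\qquad E=\{\lambda:\rho(\lambda)\notin T\Q\},
\]
where $f_\lambda^n$ is the $n$th iterate. Thus $-\rho/T$ is the usual rotation number. We use the following published results.

\begin{proposition}\label{prop:circle}
\hfill
\begin{enumerate}
\item \cite[Ch.~3]{alm} For a monotone lift, the limit exists and is independent of $s$, and $|s-f^n_\lambda(s)-n\rho(\lambda)|\le T$. The function $\rho$ is continuous and nondecreasing, and $\rho(\lambda)-\lambda$ is $T$-periodic. For integers $m$ and $q\ge1$, we have $\rho(\lambda)=mT/q$ if and only if $f_\lambda^q(s)=s-mT$ for some $s$.
\item (Herman \cite{herman}.) If $f$ is an analytic diffeomorphism, then $E$ has positive Lebesgue measure.
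\item (Graczyk and \'Swi\k{a}tek \cite[Theorem B]{gs}, refining \cite{swiatek}.) If $f$ is an analytic homeomorphism with exactly one critical point per period, then $1/3\le\dim_H E<1$.
\item (Ma\~n\'e \cite{mane}; see \cite[\S III.5]{dmvs}.) Let $F$ be a $C^2$ circle map, not necessarily monotone. Let $K$ be a compact proper subset of the circle with $F(K)\subset K$, containing no critical or periodic point. Then $|(F^n)'|>2$ on $K$ for some $n$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Ax \cite{ax}]\label{prop:ax}
Let $y_1,\dots,y_n$ be complex-valued analytic functions on $\R$ that are linearly independent over $\Q$ modulo constants. Then $\C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\C$.
\end{proposition}

\section{Results}\label{sec:results}
We begin with two consequences of optimality. The first is \cite[Corollary 1]{heinonen} without the monotonicity assumption. We repeat the competitor argument used there, which goes back to \cite{beck84}.

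\begin{lemma}\label{lem:step}
If $xh(x)\to\infty$, then $x_{k+1}\sim x_k$ and $G(x_{k-1})\sim2x_kp(x_k)$. Consequently,
\begin{equation}\label{eq:L}
L_k:=H(x_k)-H(x_{k-1})=\log(2x_kh(x_k))+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Fix $r,c>1$. For large $k$ we have $G(r^jx_k)\le r^{-cj}G(x_k)$ for all $j\ge0$. Replacing $x_{k+j}$ by $r^jx_k$ cannot decrease $J$, so
\[
(x_k+x_{k+1})G(x_k)\le\sum_{j\ge0}(1+r)r^jx_kG(r^jx_k)\le\frac{1+r}{1-r^{1-c}}\,x_kG(x_k).
\]
Let $k\to\infty$, then $c\to\infty$, then $r\downarrow1$. This gives $x_{k+1}\sim x_k$, and the rest follows from \eqref{eq:rec2}.
\end{proof}

The second says that the searcher turns only where $G$ touches its convex minorant. It selects the right root of \eqref{eq:rec} when $p$ is not monotone.

\begin{lemma}\label{lem:tangent}
For $k\ge1$ and every $y\ge0$ other than $x_k$,
\[
G(y)>G(x_k)-p(x_k)(y-x_k).
\]
\end{lemma}
\begin{proof}
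By \eqref{eq:rec}, replacing the single term $x_k$ by $y$ changes $J$ by
\[
(x_k+x_{k+1})\bigl[G(y)-G(x_k)+p(x_k)(y-x_k)\bigr]+(y-x_k)\bigl(G(y)-G(x_k)\bigr).
\]
The total is nonnegative and the last term is negative.
\end{proof}

Our first theorem shows that Eq.~\eqref{eq:law} tolerates a good deal of oscillation.

\begin{theorem}\label{thm:robust}
If $h_0$ is admissible and $\log(h/h_0)=o(\Omega)$, then $k\sim I(x_k)$.
\end{theorem}

The next theorem describes what is left of the law when regularity is dropped altogether. Its last part, with $h_0=1$, shows that $o(\Omega)$ in Theorem~\ref{thm:robust} cannot be relaxed to a small multiple of $\Omega$.

\begin{theorem}\label{thm:log2}
Consider densities with $xh(x)\to\infty$.
\begin{enumerate}
\item If $p$ is eventually nonincreasing, then $I(x_k)\ge k\log2$ for all large $k$.
\item Every value in $[\log2,\infty]$ is the limit of $I(x_k)/k$ for some smooth nonincreasing $p$.
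\item For every integer $m\ge1$ there is a smooth nonincreasing $p$ with $1/2\le h(x)\le Cx^{1/m}$ for large $x$ and $I(x_k)/k\to m\log(1+1/m)<1$.
\end{enumerate}
\end{theorem}

We now turn to the next order. A \emph{modulation} is a positive continuous $T$-periodic function $w$. For $t\in\R$, define
\[
g(t)=\int_t^\infty e^{-u}w(u)\,du=e^{-t}W(t),\qquad S(t)=-\log g(t)=t-\log W(t).
\]
Then $W$ is positive and $T$-periodic, $w=W-W'$, and $S'=w/W>0$. Let $\hat g$ be the greatest convex minorant of $g$ on $\R$, and define $f$ by
\begin{equation}\label{eq:f}
f(S(t))=-\log(-\hat g'(t)).
\end{equation}
From now on, $\rho$ and $E$ refer to this map. For constant $w$, we have $f(s)=s$ and $\rho(\lambda)=\lambda$.

\begin{lemma}\label{lem:f}
Eq.~\eqref{eq:f} defines a monotone lift. If $f$ is injective, then $\hat g=g$. If $w$ is nonconstant, then $\rho$ vanishes on an interval of positive length.
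\end{lemma}
\begin{proof}
Since $g\asymp e^{-t}$, the function $\hat g$ is positive and tends to $0$. Also $\hat g(t+T)=e^{-T}\hat g(t)$. On the open set $\{\hat g<g\}$, it is locally affine. At any other point, every supporting line of $\hat g$ supports $g$, so $\hat g'=g'$ there. Thus $\hat g$ is convex and differentiable, hence $C^1$, with $\hat g'<0$. The first two claims follow.

If $f$ is a translation, then $\hat g=g$ and $f(S(t))-S(t)=-\log S'(t)$ is constant. This forces $W$, and hence $w$, to be constant. Otherwise the range of $f(s)-s$ is an interval of positive length, on which $\rho=0$ by Proposition~\ref{prop:circle}(1).
\end{proof}

\begin{theorem}\label{thm:rotation}
Let $h_0$ be admissible, let $w$ be a modulation, and suppose that
\[
p(x)\sim h_0(x)e^{-H_0(x)}w(H_0(x)).
\]
Then
\begin{equation}\label{eq:rot}
k=\int^{x_k}\frac{h_0(x)}{\rho(\Omega(x))}\,dx+o\left(\int^{x_k}\frac{h_0(x)}{\Omega(x)^2}\,dx\right).
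\end{equation}
\end{theorem}

The error in Eq.~\eqref{eq:rot} is smaller than the effect of adding any nonzero constant to $\rho$. The shape of $\rho$ depends on the sign of $w-w'=e^tg''$, that is, on whether $e^{-t}w(t)$ decreases.

\begin{theorem}\label{thm:stair}
Let the modulation $w$ be a nonconstant trigonometric polynomial. Then $\rho$ takes every value in $T\Q$ on an interval of positive length. Moreover:
\begin{enumerate}
\item If $w-w'>0$, then $E$ has positive Lebesgue measure.
\item If $w-w'\ge0$ with exactly one zero per period, then $1/3\le\dim_HE<1$.
\item If $w-w'$ has zeros and all of them are simple, then $\dim_HE=0$.
\end{enumerate}
\end{theorem}

For exponential tails we can sharpen the error, invert the integral, and see the locking in individual steps. Recall that a \emph{logarithmico-exponential function} is one built from the variable and real constants by finitely many real algebraic operations, exponentials and logarithms.

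\begin{theorem}\label{thm:exp}
Let $p(x)=e^{-x}w(x)$ for $x\ge0$, where $w$ is a nonconstant modulation.
\begin{enumerate}
\item We have $\displaystyle k=\int^{x_k}\frac{dx}{\rho(\log2x)}+O(\sqrt k)$.
\item Put $\lambda_k=\log(2k\log k)$ and $\sigma(\lambda)=\rho(\lambda)-\lambda$. Then
\[
x_k=k\bigl(\lambda_k-1+D(\lambda_k)+o(1)\bigr),\qquad D(\lambda):=\int_0^\infty e^{-v}\sigma(\lambda-v)\,dv,
\]
and $D$ is periodic and nonconstant. No logarithmico-exponential function $\phi$ satisfies $x_k=\phi(k)+o(k)$.
\item For $q\ge1$, let $A_q=\{k>q:q\rho(\log2x_k)\in T\Z\}$. Then
\[
\frac1N\sum_{k\in A_q,\ k\le N}\bigl|x_k-x_{k-q}-q\rho(\log2x_k)\bigr|\to0\qquad(N\to\infty).
\]
Each $A_q$ has positive lower density. The lower density of $A_{q!}$ tends to $1$ as $q\to\infty$ if and only if $E$ has measure zero.
\end{enumerate}
\end{theorem}

Thus, for almost all indices in $A_q$, the last $q$ steps add up to a whole number of periods, up to an error tending to zero.

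\subsection{Extension to compact intervals}\label{sec:compact}
Oscillation near the end of a bounded support can be handled in the same way. Define admissibility on $[0,1)$ as in Definition~\ref{def:adm}, with $x\uparrow1$ and with the window required to lie in $[0,1)$. For example, $h_0\sim a(1-x)^{-1-b}$ with $a,b>0$ is admissible, as one sees by taking $\gamma<b/(1+b)$.

\begin{proposition}
Let $p$ be a positive continuous density on $[0,1)$ with $p(x)\to0$ as $x\uparrow1$. Then Theorems~\ref{thm:robust} and \ref{thm:rotation} hold with $x\uparrow1$ in place of $x\to\infty$.
\end{proposition}
\begin{proof}
Since $G(y)=o(1-y)$, an optimal strategy does not terminate. This is due to Baston and Beck \cite{baston}; the proof of \cite[Proposition 4]{heinonen} also needs only this property. Hence $x_k\uparrow1$ and \eqref{eq:rec} holds for all $k\ge1$. The relation $x_{k+1}\sim x_k$ in Lemma~\ref{lem:step} is now automatic, and Lemma~\ref{lem:tangent} holds for $y\in[0,1]$. The proofs in Secs.~\ref{sec:p1} and \ref{sec:p3} use optimality only through these two lemmas, and apply unchanged.
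\end{proof}

\section{Examples}\label{sec:examples}
\begin{example}[Poisson histogram]
The constant in Theorem~\ref{thm:log2}(1) is attained by the density proportional to $4^{-n}/n!$ on $[n,n+1)$, with its jumps smoothed as in Sec.~\ref{sec:p2}. The searcher eventually advances by one bin per turn, while each bin contributes only $\log2+o(1)$ to $I$.
\end{example}

\begin{example}[Modulated Laplace distribution]
Let $p(x)\propto e^{-x}(1+\epsilon\cos\omega x)$ with $0<\epsilon<1$ and $\omega>0$. Here
\[
w-w'\propto1+\kappa\cos(\omega t-\arctan\omega),\qquad\kappa=\epsilon\sqrt{1+\omega^2}.
\]
The three cases of Theorem~\ref{thm:stair} are $\kappa<1$, $\kappa=1$ and $\kappa>1$, and $p$ is monotone exactly when $\kappa\le1$. In every case $x_k\sim k\log k$, and a positive proportion of the steps lie within $o(1)$ of a multiple of $2\pi/\omega$. The locked indices exhaust the sequence, in the sense of Theorem~\ref{thm:exp}(3), exactly when $\kappa\ge1$.
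\end{example}

\begin{example}[Every monotone circle map occurs]
Given a monotone lift $F$, put $t(s)=\int_0^se^{F(u)-u+c}\,du$, with $c$ chosen so that $t(T)=T$. Define $g$ by $g(t(s))=e^{-s}$. Then $-g'(t(s))=e^{-F(s)-c}$. Hence $p=-g'$ is a nonincreasing density on $[0,\infty)$ of the form $e^{-x}w(x)$, and its circle map is $f=F+c$.

The choice $F(s)=s-a\sin s$, with $0<a\le1$, realizes Arnold's standard family. If instead $F$ lifts a M\"obius map of the circle other than a rotation, then $w$ is analytic and nonconstant. Here $\rho$ has steps only at multiples of $T$, because an elliptic M\"obius map with rational rotation number has finite order. So analyticity of $w$ would not suffice for the first claim of Theorem~\ref{thm:stair}.
\end{example}

\section{Proof of Theorem~\ref{thm:robust}}\label{sec:p1}
The point is that each step fits inside one window of Definition~\ref{def:adm}.
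\begin{proof}
The hypothesis gives $\log(xh(x))\sim\Omega(x)$. Hence Lemma~\ref{lem:step} applies and $L_k\sim\Omega_k$. On the other hand,
\[
\int_{x_k-\ell(x_k)}^{x_k}h(x)\,dx=e^{(\gamma+o(1))\Omega_k}>L_k
\]
for large $k$. Therefore $x_k-x_{k-1}<\ell(x_k)$, and
\begin{equation}\label{eq:slow}
\Omega(x)=\Omega_k+o(1)\quad\text{uniformly on }[x_{k-1},x_k].
\end{equation}
On this interval $\log(xh(x))\sim L_k$, while the integral of $h$ is $L_k$. Thus $I(x_k)-I(x_{k-1})\to1$, and summation gives the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:log2}}\label{sec:p2}
For a nonincreasing density, $\log h$ cannot grow faster than $H$. This gives the lower bound. Equality holds where $p$ is constant, which suggests the examples.
\begin{proof}
Let $k$ be large and $x\in[x_{k-1},x_k]$. Monotonicity of $p$ and Lemma~\ref{lem:step} give
\begin{align*}
\log(xh(x))&\le\log(x_kh(x_{k-1}))+H(x)-H(x_{k-1})\\
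&\le L_{k-1}+H(x)-H(x_{k-1}),
\end{align*}
since the factor $2$ in Eq.~\eqref{eq:L} absorbs the $o(1)$ terms. Hence
\[
I(x_k)-I(x_{k-1})\ge\int_0^{L_k}\frac{dv}{L_{k-1}+v}=\log\Bigl(1+\frac{L_k}{L_{k-1}}\Bigr)\ge\log2+\frac12\log\frac{L_k}{L_{k-1}}.
\]
Summing gives $I(x_k)\ge k\log2+\frac12\log L_k-O(1)$. Since $L_k\to\infty$, this proves (1).

For $0<\beta<\infty$, put $\pi_n=4^{-n}(n!)^{-\beta}$ and $m=\lceil1/\beta\rceil$. For $\beta=\infty$, put $\pi_n=e^{-n^2}$ and $m=1$. In both cases,
\begin{equation}\label{eq:m}
\frac{2n\pi_{n+m-1}}{\pi_n}\to\infty,\qquad\limsup_{n\to\infty}\frac{2n\pi_{n+m}}{\pi_n}\le\frac12 .
\end{equation}
For $n\ge1$, let $\delta_n=\pi_n/(n\pi_{n-1})$ and $B_n=[n,n+\delta_n]$. Take a smooth nonincreasing $p$ equal to $\pi_0$ on $[0,1]$ and to $\pi_n$ on $[n+\delta_n,n+1]$. We omit the normalizing constant, which affects neither $h$ nor the optimal strategies.

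The mass of $B_n$ is at most $\pi_n/n$, and $\pi_{n+1}/\pi_n\to0$. Hence $G\sim\pi_n$ uniformly on $B_n$. It follows that $h\ge1-o(1)$, and that $h(x)=O(x^\beta)$ when $\beta<\infty$.

By Lemma~\ref{lem:tangent}, no $x_k$ with $k\ge1$ lies in an interval on which $p$ is constant. So each lies in some $B_n$. If $x_{k-1}\in B_n$, then Lemma~\ref{lem:step} gives $p(x_k)\sim\pi_n/(2n)$. For large $k$, Eq.~\eqref{eq:m} now yields $\pi_{n+m}<p(x_k)<\pi_{n+m-1}$, so that $x_k\in B_{n+m}$. Consequently $x_k\sim mk$.

The interval $B_n$ contributes $o(1)$ to $I$. On $[n+\delta_n,n+1]$, the variable $v=\log h$ satisfies $dv=h\,dx$ and runs from $o(1)$ to $\log(\pi_n/\pi_{n+1})+o(1)$. There $\log(xh)=\log n+v+o(1)$. Thus
\[
I(n+1)-I(n)=\log\Bigl(1+\frac{\log(\pi_n/\pi_{n+1})}{\log n}\Bigr)+o(1)\to\log(1+\beta),
\]
and $I(x_k)/k\to m\log(1+\beta)$. Taking $\beta\in[1,\infty]$ proves (2), and taking $\beta=1/m$ proves (3).
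\end{proof}

\section{Proof of Theorem~\ref{thm:rotation}}\label{sec:p3}
We show that the optimal sequence, read backwards, is an approximate orbit of $f_\lambda$ with a slowly drifting parameter.
\begin{proof}
Integrating the hypothesis gives $G(x)\sim g(H_0(x))$. Hence $h\sim h_0S'(H_0)\asymp h_0$, so Lemma~\ref{lem:step} and Eq.~\eqref{eq:slow} apply. Put $t_k=H_0(x_k)$ and $s_k=S(t_k)$.

We first claim that $\hat g'(t_k)\sim g'(t_k)$. Take any subsequence along which $t_k\to\tau$ modulo $T$. Fix $u\in\R$ and let $y=x_k+u/h_0(x_k)$. By admissibility, $H_0(y)=t_k+u+o(1)$. Dividing the inequality of Lemma~\ref{lem:tangent} by $G(x_k)$ and passing to the limit, we get
\[
\frac{g(\tau+u)}{g(\tau)}\ge1+u\,\frac{g'(\tau)}{g(\tau)}.
\]
So the tangent to $g$ at $\tau$ lies below $g$ on all of $\R$, and therefore $\hat g'(\tau)=g'(\tau)$. The claim follows because $\hat g'/g'$ is continuous and periodic.

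The relation $G(x_{k-1})\sim2x_kp(x_k)$ now reads $g(t_{k-1})\sim-e^{\Omega_k}\hat g'(t_k)$. Taking logarithms gives $s_{k-1}=f(s_k)-\Omega_k+o(1)$. By Eq.~\eqref{eq:slow} and the uniform continuity of $f$, for each fixed $n$ we have
\begin{equation}\label{eq:orbit}
s_{k-n}=f_{\Omega_k}^n(s_k)+o(1).
\end{equation}
Put $C_0=T+\max\log W-\min\log W$. Proposition~\ref{prop:circle}(1) gives
\[
|t_k-t_{k-n}-n\rho(\Omega_k)|\le C_0+o(1).
\]
Since $\rho$ is uniformly continuous, $\rho(\Omega(x))=\rho(\Omega_k)+o(1)$ on $[x_{k-n},x_k]$. Also $\rho(\Omega_k)\sim\Omega_k$. Therefore
\[
\left|\int_{x_{k-n}}^{x_k}\frac{h_0\,dx}{\rho(\Omega)}-n\right|\le\frac{C_0+o(1)}{\Omega_k},\qquad\int_{x_{k-n}}^{x_k}\frac{h_0\,dx}{\Omega^2}\sim\frac n{\Omega_k}.
\]
Summing over consecutive blocks of $n$ steps,
\[
\left|\int^{x_k}\frac{h_0\,dx}{\rho(\Omega)}-k\right|\le\frac{2C_0}{n}\int^{x_k}\frac{h_0\,dx}{\Omega^2}+O_n(1).
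\]
The last integral tends to infinity, since $[x_k-\ell(x_k),x_k]$ alone contributes $(1+o(1))e^{\gamma\Omega_k}/\Omega_k^2$. As $n$ is arbitrary, Eq.~\eqref{eq:rot} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:stair}}\label{sec:p4}
A step can be missing only if an iterate of $f_\lambda$ is a translation. For Arnold's family, this is classically excluded by using the fact that the map is entire. Our map is defined only implicitly, and we use Ax's theorem instead. In case (3) the map has flat intervals. Zero-measure and zero-dimension theorems for flat-spot families are due to Boyd \cite{boyd} and Veerman \cite{veerman}. We give a proof along the same lines that allows several flat intervals.

\begin{proof}
Let $P(t)=t-\log w(t)$ and $\tilde f=P\circ S^{-1}$. The map $\tilde f$ is analytic and commutes with translation by $T$. It agrees with $f$ at $S(t)$ whenever $\hat g(t)=g(t)$, and
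\begin{equation}\label{eq:der}
\tilde f'\circ S=(w-w')W/w^2 .
\end{equation}

\emph{Every step has positive length.} Since $\rho$ is continuous, monotone and onto, $\rho^{-1}(mT/q)$ is a nonempty interval. Suppose that it is a single point $\lambda$. The function $f_\lambda^q(s)-s+mT$ has a zero, and is continuous and strictly decreasing in the parameter. If it were not identically zero, it would take both signs for all nearby parameters on one side of $\lambda$. These parameters would also belong to $\rho^{-1}(mT/q)$. Hence $f_\lambda^q(s)\equiv s-mT$. In particular $f$ is injective, so $f=\tilde f$ by Lemma~\ref{lem:f}.

The functions $\tau_j=S^{-1}\circ f_\lambda^j\circ S$ are therefore analytic, with $\tau_0(t)=t$ and $\tau_q(t)=t-mT$. The relation $S(\tau_{j+1})=P(\tau_j)-\lambda$ says that
\begin{equation}\label{eq:link}
e^{\tau_j-\tau_{j+1}}=e^\lambda\,w(\tau_j)/W(\tau_{j+1}).
\end{equation}
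Multiplying over $0\le j<q$ gives
\begin{equation}\label{eq:prod}
\prod_{j=0}^{q-1}w(\tau_j)=C\prod_{j=0}^{q-1}W(\tau_j),\qquad C=e^{mT-q\lambda}.
\end{equation}
Let $\omega=2\pi/T$, and let $\nu\ge1$ be the degree of $w$. The Fourier coefficients of $w$ and $W$ satisfy $w_n=(1-in\omega)W_n$. Thus $W$ is also a trigonometric polynomial of degree $\nu$.

Write $\tau_j(t)=t+c_j+u_j(t)$, where $c_j\in\R$ and $u_j$ is periodic with mean zero. Let $v_1,\dots,v_d$, with $d\ge0$, be a basis of the free abelian group generated by $u_0,\dots,u_q$. Set
\[
z_0=e^{i\omega t},\qquad z_l=e^{i\omega v_l}\quad(1\le l\le d).
\]
Each $w(\tau_j)$ and $W(\tau_j)$ is a Laurent polynomial in $z_0,\dots,z_d$. By Eq.~\eqref{eq:link} and $u_0=0$, every $e^{u_j}$ lies in $\C(z_0,\dots,z_d)$. Hence so does every $e^{v_l}$.

The $2d+1$ functions $i\omega t$, $i\omega v_l$, $v_l$ are linearly independent over $\Q$ modulo constants. To see this, separate real and imaginary parts, and use that the $v_l$ are real, bounded, of mean zero and independent over $\Z$. By Proposition~\ref{prop:ax}, the field
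\[
\C(t,v_1,\dots,v_d,z_0,\dots,z_d)
\]
has transcendence degree at least $2d+2$. Its $2d+2$ generators are therefore algebraically independent. So Eq.~\eqref{eq:prod} is an identity of Laurent polynomials, and we may substitute $z_1=\dots=z_d=1$ to obtain
\[
\prod_{j=0}^{q-1}w(t+c_j)=C\prod_{j=0}^{q-1}W(t+c_j).
\]
Comparing the moduli of the top Fourier coefficients gives $C=(1+\nu^2\omega^2)^{q/2}>1$. But taking logarithms and averaging over a period gives
\[
\log C=\frac qT\int_0^T\log\Bigl(1-\frac{W'}W\Bigr)dt\le-\frac qT\int_0^T\frac{W'}{W}\,dt=0,
\]
a contradiction.

\emph{Cases (1) and (2).} Here $g$ is convex, so $f=\tilde f$. The claims follow from Eq.~\eqref{eq:der} and parts (2) and (3) of Proposition~\ref{prop:circle}.

\emph{Case (3).} Let $U=S(\{\hat g<g\})$. This set is open and periodic, and $f$ is constant on each of its components. It is nonempty because $g''$ changes sign. It is not all of $\R$ because $\hat g$ is not affine. Each component of $\{\hat g<g\}$ contains a component of $\{g''<0\}$, so $U$ has finitely many components modulo $T$.

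At a point where $\hat g=g$, we have $g''>0$: indeed $g''\ge0$ there, and at a simple zero of $g''$ the graph would cross its tangent. Thus, outside $U$, we have $f=\tilde f$, and $\tilde f'$ is bounded below by a positive constant.

Fix $\lambda_*\in E$. Let $K\subset\R/T\Z$ be the set of points whose forward orbit under $f_{\lambda_*}$ never meets $U$. It is compact and forward invariant under $\tilde f_{\lambda_*}:=\tilde f-\lambda_*$. It contains no critical point of that map, and no periodic point because $\lambda_*\in E$. By Proposition~\ref{prop:circle}(4), $(\tilde f_{\lambda_*}^{\,n_0})'>2$ on $K$ for some $n_0$.

By compactness, there are $n_1\ge n_0$ and a closed interval $V$ centered at $\lambda_*$, with $0<|V|\le T$, such that $(\tilde f_\lambda^{\,n_0})'(s)>2$ whenever $\lambda\in V$ and $f_\lambda^j(s)\notin U$ for $0\le j\le n_1$. (Otherwise a limit of counterexamples would be a point of $K$ violating the previous bound.) Cutting orbits into blocks of length $n_0$, we obtain $c>0$ and $\theta>1$ such that, for all $\lambda\in V$ and $n\ge1$,
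\begin{equation}\label{eq:expand}
f_\lambda^j(s)\notin U\ \ (0\le j<n)\quad\Longrightarrow\quad(\tilde f_\lambda^{\,n})'(s)\ge c\,\theta^n .
\end{equation}

Choose one point $a$ in each component of $U$ modulo $T$. If $\lambda\in E$, then for at least one such $a$, all the points $\xi_j(\lambda):=f_\lambda^j(a)$ with $j\ge1$ avoid $U$. Otherwise, following successive returns to $U$, we would find a component that some iterate maps to a single point of itself modulo $T$, and that point would be periodic. It is thus enough to fix $a$ and estimate the sets
\[
E_n=\{\lambda\in V:\xi_j(\lambda)\notin U\text{ for }1\le j\le n\}.
\]

Each $\xi_j$ is continuous and strictly decreasing, with $\xi_j(\lambda+T)=\xi_j(\lambda)-jT$. Hence $\xi_j(V)$ has length at most $jT$ and meets $O(j)$ components of $U$. So $E_n$ is a union of $O(n^2)$ intervals, some possibly points. On each of them, $\xi_1=f(a)-\lambda$ and $\xi_{j+1}=\tilde f(\xi_j)-\lambda$ for $1\le j\le n$. Differentiating and using Eq.~\eqref{eq:expand},
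\[
-\xi_{n+1}'\ge\prod_{j=1}^n\tilde f'(\xi_j)\ge c\,\theta^n .
\]
Each interval therefore has length $O(n\theta^{-n})$. Since $n^2(n\theta^{-n})^\alpha\to0$ for every $\alpha>0$, the set $\bigcap_nE_n$ has Hausdorff dimension zero. Hence so does $E\cap V$. Countably many such intervals $V$ cover $E$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}\label{sec:p5}
For exponential tails, the approximate orbit of Sec.~\ref{sec:p3} becomes an exact orbit with a monotone sequence of parameters. We can then compare it with fixed parameters over long blocks.
\begin{proof}
Take $h_0=1$ and $H_0(x)=x$, so that $\Omega_k=\log2x_k$, $s_k=S(x_k)$, and $G=g$ on $[0,\infty)$. Theorem~\ref{thm:rotation} gives $x_k\sim k\log k$. Since $h\asymp1$, Eq.~\eqref{eq:L} gives $x_{k+1}-x_k\to\infty$.

(1) By Lemma~\ref{lem:tangent}, the tangent to $g$ at $x_k$ lies below $g$ on $[0,\infty)$. At $y<0$, its height is $o(1)(1+|y|)$ as $k\to\infty$, whereas $g(y)\ge e^{|y|}\min W$. So $\hat g'(x_k)=g'(x_k)$ for large $k$, and \eqref{eq:rec2} becomes
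\[
s_{k-1}=f(s_k)-\mu_k,\qquad\mu_k:=\log\bigl(x_k+x_{k+1}-1/h(x_k)\bigr)\in[\Omega_k,\Omega_{k+1}].
\]
Put $r_j=\rho(\Omega_{j^2})\asymp\log j$. For large $j$, the $2j+1$ indices $j^2<k\le(j+1)^2$ all have $\Omega_{j^2}\le\mu_k\le\Omega_{(j+2)^2}$. Monotonicity of $f$ and Proposition~\ref{prop:circle}(1) give
\[
(2j+1)r_j-C_0\le x_{(j+1)^2}-x_{j^2}\le(2j+1)r_{j+2}+C_0 .
\]
Hence
\[
\left|\int_{x_{j^2}}^{x_{(j+1)^2}}\frac{dx}{\rho(\log2x)}-(2j+1)\right|\le\frac{(2j+1)(r_{j+2}-r_j)+C_0}{r_j}.
\]
For large $j\le M$, we have $(2j+1)/r_j=O(M/\log M)$, and the nonnegative differences $r_{j+2}-r_j$ sum to $O(\log M)$. The total error is thus $O(M)$. This proves (1) when $k$ is a square, and monotonicity of the integral gives it for all $k$.

(2) Put $\Omega=\log2x$ and substitute $u=xe^{-v}$. As $\sigma$ is bounded,
\begin{align*}
\int^x\frac{du}{\rho(\log2u)}&=x\int_0^{\Omega/2}\frac{e^{-v}\,dv}{\Omega-v+\sigma(\Omega-v)}+O(\sqrt x)\\
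&=\frac x\Omega\left(1+\frac{1-D(\Omega)}{\Omega}+O(\Omega^{-2})\right).
\end{align*}
By (1), $x_k/k=\Omega_k-1+D(\Omega_k)+o(1)$. The expansion follows because $\Omega_k=\lambda_k+o(1)$ and $D$ is continuous and periodic.

We have $D+D'=\sigma$, and $\sigma$ is nonconstant by Lemma~\ref{lem:f}. So $D$ is nonconstant. Since $\lambda_k\to\infty$ and $\lambda_{k+1}-\lambda_k\to0$, the bounded sequence $x_k/k-\lambda_k$ does not converge. If $x_k=\phi(k)+o(k)$, then $\phi(k)/k-\lambda_k$ is likewise bounded and divergent. This is impossible for logarithmico-exponential $\phi$, since every such function is eventually monotone \cite{hardy}.

(3) Put $e_k=|s_k-s_{k-q}-q\rho(\Omega_k)|$. For $k\in A_q$, the monotone lift $f_{\Omega_k}^q+q\rho(\Omega_k)$ has a fixed point in every period. Each of its orbits is therefore monotone and travels a total distance of at most $T$. For fixed $n$, Eqs.~\eqref{eq:slow} and \eqref{eq:orbit} now give
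\[
\sum_{j=0}^{n-1}e_{k-jq}\le T+o(1)\qquad(k\to\infty,\ k\in A_q).
\]
Apart from $O_{n,q}(1)$ small indices, we can cover $A_q\cap[1,N]$ by disjoint progressions $\{k,k-q,\dots,k-(n-1)q\}$ with $k\in A_q$, by always taking $k$ to be the largest uncovered element. At most $N/n$ progressions are used. As $n$ is arbitrary, $\sum_{k\in A_q,\,k\le N}e_k=o(N)$. The map $S^{-1}$ is Lipschitz and commutes with translation by $T$, so $|x_k-x_{k-q}-q\rho(\Omega_k)|=O(e_k)$ on $A_q$. This proves the first assertion.

Finally, let $B$ be a periodic set consisting of finitely many intervals modulo $T$. For each $\eta>0$, we have $\Omega_k=\Omega_N+\log(k/N)+o(1)$ uniformly for $\eta N\le k\le N$. Hence
\[
\frac1N\#\{k\le N:\Omega_k\in B\}=\int_0^\infty e^{-v}\mathbf 1_B(\Omega_N-v)\,dv+o(1).
\]
The integral lies between $e^{-T}|B\cap[0,T]|$ and $|B\cap[0,T]|/(1-e^{-T})$. Taking $B=\rho^{-1}(T\Z/q)$ and using Lemma~\ref{lem:f} shows that $A_q$ has positive lower density. For the last assertion, take $B$ to be the complement of $\rho^{-1}(T\Z/q!)$. Its measure per period decreases to $|E\cap[0,T]|$ as $q\to\infty$.
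\end{proof}

\section{Discussion}\label{sec:disc}
Our results limit two natural ways of improving Eq.~\eqref{eq:law}. If its regularity hypothesis is weakened to monotonicity of the density, only the sharp one-sided bound of Theorem~\ref{thm:log2} remains. If one allows bounded periodic oscillation and asks for the next order, the answer involves a rotation number. Every monotone circle map then occurs, and a single cosine already produces every rational resonance.

Several questions remain. Theorem~\ref{thm:stair} does not determine the size of $E$ when $w-w'$ has a multiple zero together with other zeros in the same period. We do not know the true order of the remainder in Theorem~\ref{thm:exp}(1). Finally, our reduction uses $x_{k+1}\sim x_k$, so it does not cover power-law tails. For a power law modulated periodically in $\log x$, it is natural to ask whether locking occurs in the exponential growth rate itself.

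\end{document}
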